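\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage[nocompress]{cite}
\usepackage{amssymb,amsfonts,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\ws}{\mathbf{w}^{\ast}}

\begin{document}

\title{A Short Proof of Uniform Convergence of Gradients\\ for Nonconvex Pairwise Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
Ranking, metric learning and AUC maximization all minimize an average of losses over pairs of examples. For nonconvex problems of this kind, Li and Liu obtained learning rates as fast as $\mathcal{O}(1/n^2)$ from one main theorem, a uniform bound on the deviation of the empirical gradient that shrinks with the distance to the optimum. Their proof, like that of its pointwise predecessor, rests on generic chaining for processes with mixed tails. We give a self-contained proof of about one page, under the same sub-exponential assumption, for an arbitrary bounded parameter set, and with an explicit constant. We cover a ball once by balls of half the radius. The Cauchy--Schwarz inequality then shows that the worst exponential moment $A$ of the normalized oscillation satisfies $A\le 25^d\sqrt{KA}$, where $K$ bounds the exponential moment of a single increment. Solving for $A$ replaces the chaining. We also derive the dimension-free gradient bound and the $\mathcal{O}(1/n^2)$ rate, and spell out the hypotheses that these consequences need.
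\end{abstract}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}\label{sec:intro}

\IEEEPARstart{P}{airwise} losses score a model on two examples at a time, as when one item should be ranked above another or two points should be close in a learned metric. The empirical risk is then a $U$-statistic, whose terms are dependent \cite{clemencon}. When the loss is also nonconvex, an optimization algorithm can usually promise only a small empirical gradient. A generalization guarantee therefore calls for a comparison of the empirical and population gradients that holds at all parameters simultaneously.

The main theorem of Li and Liu \cite[Theorem 1]{liliu} is such a comparison. With $n$ examples and $d$ parameters, it says that the gradient deviation at $\bw$ differs from the deviation at the optimum $\ws$ by roughly $\|\bw-\ws\|\sqrt{d/n}$ at most. All the learning rates in \cite{liliu}, for the empirical risk minimizer (ERM), gradient descent (GD) and stochastic gradient descent (SGD), are derived from it.

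Three features of this theorem stand in the way of the usual elementary covering argument. First, the bound has no factor $\log n$ in front of $d$, so a union bound over a fine net is too expensive. Second, gradient increments are only assumed to be sub-exponential, one pair of parameters and one direction at a time. No Lipschitz bound on sample gradients is given that could carry an estimate from the net to the whole set. Third, the increments have both a Gaussian and an exponential tail regime. Following Xu and Zeevi \cite{xuzeevi}, the proof in \cite{liliu} handles these features with Dirksen's generic chaining theorem for two metrics \cite{dirksen}.

We show that a coarse net suffices. This paper contributes the following.
\begin{itemize}
\item We prove \cite[Theorem 1]{liliu} at full strength, with the constant $176$. The tools are a volume comparison and the inequalities of Jensen, Cauchy--Schwarz and Markov. No concentration or chaining theorem is quoted.
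\item The key step, Lemma~\ref{lem:absorb}, never estimates the discretization error of the net. That error is another instance of the quantity being bounded, with weight one half, so it can be moved to the left-hand side.
\item We deduce the other two gradient bounds of \cite{liliu}, with their explicit constants, and the $\mathcal{O}(1/n^2)$ rate. We state these under the hypotheses that the original proofs use, and show by example that the ones missing from the original statements cannot be dropped.
\end{itemize}

Section~\ref{sec:related} discusses earlier work and the origin of our ideas. Section~\ref{sec:main} states the results, Section~\ref{sec:proofs} proves them, and Section~\ref{sec:conclusion} concludes. The appendices compare the proofs and examine the hypotheses. The proof of the main theorem does not use the appendices.

\section{Related Work}\label{sec:related}

We group earlier work by its method of proof.

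\emph{A single fine net.} Mei, Bai and Montanari \cite{mei} combine a net with regularity of the Hessian, at the cost of a logarithmic factor. Wang \cite[Theorems 1 and 2]{wang} gives a net argument with a pathwise self-bounding term, which is close in spirit to ours. In the application to gradients, that term absorbs the error from discretizing the direction. The error from discretizing the parameter is still paid for by a Lipschitz bound, and the resulting rate is $\sqrt{d\log(n/d)/n}$. A recent account of this trade-off is \cite[Remark 3]{zekhnini}: a single net needs a Lipschitz condition and loses $\sqrt{\log n}$, and chaining is used to avoid both.

\emph{Complexity measures and stability.} Uniform gradient bounds have been obtained through vector Rademacher complexities \cite{foster} and Rademacher chaos \cite{leitang}. The latter approach was extended to pairs in \cite{leiliuying}. These bounds impose regularity on each sample loss and are not localized at $\ws$. For pointwise losses, algorithmic stability also gives rates of order $1/n^2$ up to logarithms \cite{zhu}, but it controls the output of a stable algorithm and does not give a uniform bound.

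\emph{Chaining.} Spokoiny \cite[Section B.7]{spokoiny} bounds the norm of a smooth vector process on a local ball by passing to a scalar process indexed by parameter and direction. Xu and Zeevi \cite{xuzeevi} prove the localized gradient bound for pointwise losses by generic chaining and peeling. Li and Liu \cite{liliu} extend it to pairs by adding a Bernstein inequality for $U$-statistics. These two papers are the closest to ours, and we know of no earlier proof of their bounds that avoids chaining.

\emph{Ideas used here.} Absorbing the error of a coarse net is the standard way to bound an operator norm \cite[Section 4.4]{vershynin}, where linearity makes it possible. Taking a supremum over all centers and radii before absorbing is a device from elliptic regularity, as in Simon's absorption lemma \cite{simon}. We apply it to exponential moments. Unrolling our recursion would give a classical chaining argument \cite{dudley}, and estimates like Lemma~\ref{lem:absorb} can be obtained that way, so our contribution is the short proof and not the estimate. The reduction of a $U$-statistic to independent pairs is Hoeffding's \cite{hoeffding}. The union bound over dyadic radii is the peeling step of \cite{xuzeevi}. The use of $\cosh\|\cdot\|$ for Theorem~\ref{thm:two} follows Pinelis \cite{pinelis}.

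\section{Main Results}\label{sec:main}

\subsection{Preliminaries}

Let $z,z',z_1,\dots,z_n$ be i.i.d., with $n\ge2$, and let $S=\{z_1,\dots,z_n\}$. For a scalar or vector kernel $q$, not necessarily symmetric, write
\[
Pq=\E\,q(z,z'),\qquad P_nq=\frac1{n(n-1)}\sum_{i\ne j}q(z_i,z_j).
\]
A loss $f(\bw;z,z')$ with parameter $\bw\in\cW\subseteq\R^d$ has population risk $F(\bw)=Pf(\bw;\cdot)$ and empirical risk $F_S(\bw)=P_nf(\bw;\cdot)$. Let $\|\cdot\|$ be the Euclidean norm and $B(\bv,r)$ the closed ball. We fix a minimizer $\ws$ of $F$ on $\cW$ and a radius $R_1>0$ with $\cW\subseteq B(\ws,R_1)$. The set $\cW$ is otherwise arbitrary.

We adopt two customary conventions. One is that $\nabla F=P\nabla f$. The other is that $\nabla f$ is continuous in $\bw$, which is used only to compute suprema on a countable set. Such separability is implicit in \cite{liliu} too; see Appendix~\ref{app:hyp}. Finally, put
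\[
G(\bw)=\nabla F_S(\bw)-\nabla F(\bw),\qquad \varphi(x)=\sqrt x+x,
\]
\[
\Lambda=\log_2(\sqrt2R_1n+1),\qquad \tau_\delta=d+\log\frac{4\Lambda}{\delta}.
\]

\subsection{Uniform Convergence of Gradients}

The main theorem needs only the following condition, which is Assumption 1 of \cite{liliu}.

\begin{assumption}\label{as:one}
There is $\gamma>0$ such that, for all distinct $\bw,\bv\in\cW$ and all unit vectors $\bu$,
\[
\E\exp\Big(\frac{|\bu^T(\nabla f(\bw;z,z')-\nabla f(\bv;z,z'))|}{\gamma\|\bw-\bv\|}\Big)\le2.
\]
\end{assumption}

By Jensen's inequality, this makes $\nabla F$ $\gamma$-Lipschitz on $\cW$. In particular, $G$ is continuous.

\begin{theorem}[{\cite[Theorem 1]{liliu}}]\label{thm:one}
Let Assumption~\ref{as:one} hold, and let $\delta\in(0,1)$ with $\tau_\delta\ge1$. With probability at least $1-\delta$ (in fact $1-\delta/2$), every $\bw\in\cW$ satisfies
\[
\|G(\bw)-G(\ws)\|\le176\,\gamma\max\Big\{\|\bw-\ws\|,\frac1n\Big\}\Big(\sqrt{\frac{\tau_\delta}{n}}+\frac{\tau_\delta}{n}\Big).
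\]
\end{theorem}

\begin{remark}
The condition $\tau_\delta\ge1$ holds for every $\delta$ once $R_1\ge1/n$. It only excludes a degeneracy of the formula in \cite{liliu}: as $R_1\to0$, the number $\tau_\delta$ reaches zero and then turns negative, so the right-hand side vanishes and then is undefined.
\end{remark}

To bound $G(\bw)$ itself, we also need control at the single point $\ws$.

\begin{assumption}\label{as:two}
The number $\sigma^2=\E\|\nabla f(\ws;z,z')\|^2$ is finite, and there is $D_\ast>0$ such that
$\E\|\nabla f(\ws;z,z')\|^k\le\frac{k!}{2}\sigma^2D_\ast^{k-2}$ for all integers $k\ge2$.
\end{assumption}

\begin{theorem}[{cf.\ \cite[Theorem 2]{liliu}}]\label{thm:two}
Let Assumptions~\ref{as:one} and~\ref{as:two} hold, and let $\delta\in(0,1)$ with $\tau_{\delta/2}\ge1$. With probability at least $1-\delta$, every $\bw\in\cW$ satisfies
\[
\|G(\bw)\|\le176\,\gamma\max\Big\{\|\bw-\ws\|,\frac1n\Big\}\varphi\Big(\frac{\tau_{\delta/2}}{n}\Big)+\varepsilon_\delta,
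\quad\text{where}\quad
\varepsilon_\delta=\frac{4D_\ast\log\frac4\delta}{n}+\sqrt{\frac{8\sigma^2\log\frac4\delta}{n}}.
\]
\end{theorem}

\begin{remark}
In \cite{liliu}, Assumption~\ref{as:two} is printed for $k\le n$, but it is used through a lemma that requires all $k$. Appendix~\ref{app:hyp} shows that $k\le n$ suffices unless $\delta$ is exponentially small in $n$, and that it cannot suffice for all $\delta$. Our proof does not need $\nabla F(\ws)=0$, so $\ws$ may lie on the boundary of $\cW$.
\end{remark}

A curvature condition removes the dimension from the bound.

\begin{assumption}\label{as:three}
We have $\nabla F(\ws)=0$, and there is $\mu>0$ such that, for all $\bw\in\cW$,
\[
F(\bw)-F(\ws)\le\frac{\|\nabla F(\bw)\|^2}{2\mu}
\qquad\text{and}\qquad
\mu\|\bw-\ws\|\le\|\nabla F(\bw)\|.
\]
\end{assumption}

\begin{remark}
The first inequality is the Polyak--{\L}ojasiewicz (PL) condition. It is the only part stated in \cite{liliu}, although the proof there uses the other two as well. For a smooth function on $\R^d$, the PL condition implies $\|\nabla F(\bw)\|\ge\mu\operatorname{dist}(\bw,\arg\min F)$ \cite[Theorem 2 and its proof]{karimi}. Hence Assumption~\ref{as:three} holds for such a function when its minimizer is unique. With several minimizers, the PL condition alone does not imply the next theorem; see Appendix~\ref{app:hyp}.
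\end{remark}

\begin{theorem}[{cf.\ \cite[Theorem 3]{liliu}}]\label{thm:three}
In the setting of Theorem~\ref{thm:two}, let Assumption~\ref{as:three} hold and let $n\ge704^2\gamma^2\tau_{\delta/2}/\mu^2$. With probability at least $1-\delta$, every $\bw\in\cW$ satisfies
\[
\|\nabla F(\bw)-\nabla F_S(\bw)\|\le\|\nabla F_S(\bw)\|+\frac\mu n+2\varepsilon_\delta.
\]
\end{theorem}

\subsection{Learning Rates}

\begin{theorem}[{cf.\ \cite[Theorem 5]{liliu}}]\label{thm:four}
On the event of Theorem~\ref{thm:three}, every $\bw\in\cW$ satisfies
\begin{equation}\label{eq:risk}
F(\bw)-F(\ws)\le\frac6\mu\|\nabla F_S(\bw)\|^2+\frac{3\mu}{2n^2}+\frac{6\varepsilon_\delta^2}{\mu}.
\end{equation}
In particular, a stationary point $\hat\bw\in\cW$ of $F_S$, such as an ERM in the interior of $\cW$, satisfies
\[
F(\hat\bw)-F(\ws)=\mathcal{O}\Big(\frac{\log^2(4/\delta)}{n^2}+\frac{\sigma^2\log(4/\delta)}{n}\Big),
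\]
with a constant depending only on $\mu$ and $D_\ast$. If $\sigma^2=\mathcal{O}(1/n)$, the rate is $\mathcal{O}(\log^2(4/\delta)/n^2)$.
\end{theorem}

\begin{remark}
Since \eqref{eq:risk} is uniform, it also covers iterates of GD and SGD that lie in $\cW$. What remains for those algorithms is a bound on the optimization error $\|\nabla F_S(\bw)\|^2$. We do not revisit that part of \cite{liliu}.
\end{remark}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:one}}

Every subset of a ball of radius $r$ in $\R^d$ contains an $r/2$-net of itself with at most $5^d$ points. Indeed, take a maximal family of its points at mutual distances greater than $r/2$. The balls of radius $r/4$ around them are disjoint and lie in a ball of radius $5r/4$. If $\cU$ is such a net of the unit sphere, then approximating $\bx/\|\bx\|$ by a point of $\cU$ gives
\begin{equation}\label{eq:sphere}
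\|\bx\|\le2\max_{\bu\in\cU}\bu^T\bx\qquad\text{for all }\bx\in\R^d.
\end{equation}

\begin{lemma}\label{lem:absorb}
Let $T\subset\R^d$ be finite, and let $X(\bw)$, $\bw\in T$, be random vectors in $\R^d$. Suppose that
\[
\E\exp\big(\bu^T(X(\bw)-X(\bv))/r\big)\le K
\]
for all unit vectors $\bu$, all $r>0$, and all $\bv,\bw\in T$ with $\|\bw-\bv\|\le r$. Then, for all $\bv\in T$ and $r>0$,
\[
\E\,e^{M(\bv,r)}\le625^dK,\qquad\text{where}\quad
M(\bv,r)=\max_{\bw\in T\cap B(\bv,r)}\frac{\|X(\bw)-X(\bv)\|}{4r}.
\]
\end{lemma}

\begin{proof}
Let $A=\sup_{\bv\in T,\,r>0}\E\,e^{M(\bv,r)}$. Fix $\bv$ and $r$, and write $Y(\bu,\bw)=\bu^T(X(\bw)-X(\bv))/r$. By \eqref{eq:sphere}, $e^{M(\bv,r)}$ is at most the sum of $e^{Y(\bu,\bw)/2}$ over $\bu\in\cU$ and $\bw\in T\cap B(\bv,r)$. Hence $A\le5^d|T|\sqrt K<\infty$.

Let $\cN\subseteq T\cap B(\bv,r)$ be an $r/2$-net of $T\cap B(\bv,r)$ with $|\cN|\le5^d$. Pass from $\bv$ to $\bw$ through a point $\bv'\in\cN$ within $r/2$ of $\bw$. The triangle inequality and \eqref{eq:sphere} give
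\[
M(\bv,r)\le\max_{\bu\in\cU,\ \bv'\in\cN}\Big\{\frac12Y(\bu,\bv')+\frac12M(\bv',r/2)\Big\}.
\]
Exponentiate, bound the maximum by the sum, and apply the Cauchy--Schwarz inequality to each term:
\[
\E\,e^{M(\bv,r)}\le\sum_{\bu\in\cU,\ \bv'\in\cN}\sqrt{\E\,e^{Y(\bu,\bv')}\;\E\,e^{M(\bv',r/2)}}\le25^d\sqrt{KA}.
\]
Taking the supremum over $\bv$ and $r$ gives $A\le25^d\sqrt{KA}$. Since $A$ is finite, $A\le625^dK$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
\emph{Step 1: one increment.} Let $m=\lfloor n/2\rfloor\ge n/3$. For any kernel $q$, the quantity $mP_nq$ is the average of $\sum_{i\le m}q(z_{\pi(2i-1)},z_{\pi(2i)})$ over all permutations $\pi$ of $\{1,\dots,n\}$. For convex $\Phi\ge0$, Jensen's inequality therefore gives
\begin{equation}\label{eq:hoeffding}
\E\,\Phi\big(m(P_n-P)q\big)\le\E\,\Phi\Big(\sum_{i=1}^m\big(q(z_{2i-1},z_{2i})-Pq\big)\Big),
\end{equation}
and the $m$ summands are independent.

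Let $s\in(0,1]$, and let $q$ be scalar with $Pe^{|q|}\le2$. The power series shows that $e^{sx}\le1+sx+s^2(e^{|x|}-1)$, so $Pe^{sq}\le1+sPq+s^2\le e^{sPq+s^2}$. By \eqref{eq:hoeffding},
\[
\E\exp\big(sm(P_n-P)q\big)\le e^{ms^2}.
\]
By Assumption~\ref{as:one}, this applies to $q=\bu^T(\nabla f(\bw;\cdot)-\nabla f(\bv;\cdot))/(\gamma r)$ whenever $\|\bu\|=1$ and $\|\bw-\bv\|\le r$. Thus $X=smG/\gamma$ satisfies the hypothesis of Lemma~\ref{lem:absorb} on every finite $T\subseteq\cW$, with $K=e^{ms^2}$.

\emph{Step 2: one ball.} Let $\Delta(r)=\sup_{\bw\in\cW\cap B(\ws,r)}\|G(\bw)-G(\ws)\|$. Apply Lemma~\ref{lem:absorb} to finite sets $T\ni\ws$ that increase to a dense subset of $\cW\cap B(\ws,r)$. Monotone convergence and $625<e^7$ give
\[
\E\exp\Big(\frac{sm\,\Delta(r)}{4\gamma r}\Big)\le e^{7d+ms^2}.
\]
Let $t\ge d$. By Markov's inequality, $\Delta(r)\le4\gamma r\big(s+\frac{7t}{sm}\big)$ except with probability at most $e^{7(d-t)}\le e^{d-t}$. Choose $s=\min\{1,\sqrt{t/n}\}$. Both $s$ and $t/(sn)$ are then at most $\varphi(t/n)$, and $7/m\le21/n$. Hence
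\begin{equation}\label{eq:ball}
\Pr\big(\Delta(r)>88\,\gamma r\,\varphi(t/n)\big)\le e^{d-t}.
\end{equation}

\emph{Step 3: all radii.} Suppose that $nR_1\ge1$, so that $\Lambda\ge1$. Apply \eqref{eq:ball} with $t=\tau_\delta$ to the radii $r_k=2^k/n$, $1\le k\le\lceil\Lambda\rceil$. The total failure probability is at most $\lceil\Lambda\rceil\delta/(4\Lambda)\le\delta/2$. The last radius exceeds $R_1$. For each $\bw\in\cW$, the smallest $r_k\ge\|\bw-\ws\|$ is at most $2\max\{\|\bw-\ws\|,1/n\}$. This proves the theorem.

In the degenerate case $\rho=nR_1<1$, one ball is enough. Take $r=R_1$ and $t=\tau_\delta/\rho$. Since $\tau_\delta\ge1$ and $\Lambda\ge\rho$, we have $t\ge\tau_\delta+\log(1/\rho)\ge d+\log(4/\delta)$. Also $R_1\varphi(t/n)\le\varphi(\tau_\delta/n)/n$, so \eqref{eq:ball} again gives the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:two}}

\begin{proof}
Put $\ell=\log(4/\delta)$. We claim that, with probability at least $1-\delta/2$,
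\begin{equation}\label{eq:point}
\|G(\ws)\|\le\frac{D_\ast\ell}{m}+\sigma\sqrt{\frac{2\ell}{m}}.
\end{equation}
Since $m\ge n/3$, the right-hand side is at most $\varepsilon_\delta$. The theorem then follows from Theorem~\ref{thm:one} at level $\delta/2$.

To prove \eqref{eq:point}, we may assume $\sigma>0$. The function $\Phi(\bx)=\cosh\|\bx\|$ is smooth, and $\log\Phi$ is convex. The eigenvalues of its Hessian are $\cosh\|\bx\|$ and $\sinh\|\bx\|/\|\bx\|$, both at most $\Phi(\bx)$. Moreover, $\Phi(\bx+\by)\le\Phi(\bx)e^{\|\by\|}$.

Let $0<\lambda<1/D_\ast$ and $\xi=\lambda\nabla f(\ws;z,z')$. By Assumption~\ref{as:two},
\[
\psi:=\E\int_0^1(1-\theta)\|\xi\|^2e^{\theta\|\xi\|}\,d\theta=\sum_{k\ge2}\frac{\E\|\xi\|^k}{k!}\le\frac{\lambda^2\sigma^2}{2(1-\lambda D_\ast)}.
\]
Fix $\bx$ and set $\by=\bx-\E\xi$. Taylor's formula at $\by$, followed by $1+a\le e^a$ and the convexity of $\log\Phi$, gives
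\[
\E\,\Phi(\bx+\xi-\E\xi)\le\Phi(\by)\big(1+\nabla\log\Phi(\by)^T\E\xi+\psi\big)\le\Phi(\bx)\,e^{\psi}.
\]
Apply this to the $m$ independent summands in \eqref{eq:hoeffding}, one at a time, to get $\E\cosh(\lambda m\|G(\ws)\|)\le e^{m\psi}$. By Markov's inequality, except with probability at most $2e^{-\ell}=\delta/2$,
\[
\|G(\ws)\|\le\frac{\ell}{\lambda m}+\frac{\sigma^2}{2(1/\lambda-D_\ast)}.
\]
The choice $1/\lambda=D_\ast+\sigma\sqrt{m/(2\ell)}$ gives \eqref{eq:point}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:three}}

\begin{proof}
If $\cW=\{\ws\}$, use \eqref{eq:point}. Otherwise $\mu\le\gamma$, because $\mu\|\bw-\ws\|\le\|\nabla F(\bw)\|\le\gamma\|\bw-\ws\|$. The condition on $n$ gives $\sqrt{\tau_{\delta/2}/n}\le\mu/(704\gamma)\le1$, and so $176\gamma\varphi(\tau_{\delta/2}/n)\le\mu/2$. On the event of Theorem~\ref{thm:two},
\[
2\|G(\bw)\|\le\mu\|\bw-\ws\|+\frac\mu n+2\varepsilon_\delta\le\|\nabla F(\bw)\|+\frac\mu n+2\varepsilon_\delta.
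\]
Substitute $\|\nabla F(\bw)\|\le\|\nabla F_S(\bw)\|+\|G(\bw)\|$ and subtract $\|G(\bw)\|$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:four}}

\begin{proof}
Theorem~\ref{thm:three} gives $\|\nabla F(\bw)\|\le2\|\nabla F_S(\bw)\|+\mu/n+2\varepsilon_\delta$. Insert this in the PL inequality and use $(a+b+c)^2\le3(a^2+b^2+c^2)$ to obtain \eqref{eq:risk}. The rates follow from $\nabla F_S(\hat\bw)=0$ and the definition of $\varepsilon_\delta$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We gave an elementary proof of the localized uniform convergence of gradients for pairwise learning. The increment condition has the same form at every center and every radius. For this reason, one halving step gives a closed inequality for the worst exponential moment, and solving it yields the theorem. The pairwise structure enters only through \eqref{eq:hoeffding}. The same argument therefore treats losses of $k$ examples, with $m=\lfloor n/k\rfloor$ and constants depending on $k$, including the pointwise case of \cite{xuzeevi}.

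\appendices

\section{Comparison with the Related Work}\label{app:compare}

Table~\ref{tab:compare} lists what each proof of Theorem~\ref{thm:one} relies on. One could also make the earlier proof elementary by writing out classical chaining in place of generic chaining. That would still require a sequence of nets, maps between consecutive nets, a division of the failure probability among the levels, and a series to sum in each tail regime. Lemma~\ref{lem:absorb} needs none of these. It does not involve the shape of the tails, since the two regimes appear only afterwards, in the choice of $s$.

\begin{table}[!ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{p{0.15\linewidth}|p{0.42\linewidth}|p{0.33\linewidth}}
\hline
Task & Proof in \cite{liliu}, following \cite{xuzeevi} & This paper\\\hline
One increment & Conversion of an Orlicz norm to Bernstein's condition; Hoeffding's averaging; a Legendre transform & One power-series inequality; Hoeffding's averaging\\\hline
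Vector norm & A bilinear process on a product space, with its own increment estimates & Inequality \eqref{eq:sphere}\\\hline
Supremum on a ball & Generic chaining for mixed tails, entropy bounds for the $\gamma_1$ and $\gamma_2$ functionals, and their evaluation (all quoted) & $A\le25^d\sqrt{KA}$ (proved in Lemma~\ref{lem:absorb})\\\hline
All radii & A localization lemma (quoted) & The underlying union bound\\\hline
Constant & Unspecified & $176$\\\hline
\end{tabular}
\vspace{1.5mm}
\caption{Ingredients of the two proofs of Theorem~\ref{thm:one}.}\label{tab:compare}
\end{table}

\section{Discussion of the Hypotheses}\label{app:hyp}

\emph{Separability.} Theorem~\ref{thm:one} needs some regularity convention, whatever the proof. Let $\cW=[0,1]\times\{0\}$ and $\ws=0$, and let $z$ be uniform on $[0,1]$. Take $f((x,y);z,z')=y^3/(y^2+(x-z)^4)$, with value $0$ at $(z,0)$. This loss is differentiable, and its gradient on $\cW$ is $(0,\mathbf{1}\{x=z\})$. Assumption~\ref{as:one} thus holds for every $\gamma>0$, yet $\|G((z_1,0))-G(\ws)\|=1/n$ almost surely.

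\emph{Finitely many moments.} Suppose Assumption~\ref{as:two} holds only for $2\le k\le n$. Then Theorem~\ref{thm:two} can fail as $\delta\to0$. For example, take $f(w;z,z')=zw$ on $[-1,1]$, with $z$ symmetric and $\Pr(|z|>x)=x^{-n-1}$ for $x\ge1$. Here $G$ is the sample mean, which has a polynomial tail, whereas the bound grows like $\log(1/\delta)$.

The theorem does remain true when $n\ge3$ and $\delta\ge36n^2\,n!/n^n$. Let $q=\nabla f(\ws;\cdot)$ and $\tilde q=q\,\mathbf{1}\{\|q\|\le nD_\ast\}$. Since $n!\,n^{k-n}\le k!$ for $k\ge n$, we have $P\|\tilde q\|^k\le\frac{k!}2\sigma^2D_\ast^{k-2}$ for all $k\ge2$. So the proof of \eqref{eq:point} applies to $(P_n-P)\tilde q$. Next, $\sigma^3\le P\|q\|^3\le3\sigma^2D_\ast$ gives $\sigma\le3D_\ast$, and hence
\[
\Pr\Big(\|(P_n-P)(q-\tilde q)\|>\frac{D_\ast}{n}\Big)\le\frac{2n}{D_\ast}\cdot\frac{P\|q\|^n}{(nD_\ast)^{n-1}}\le\frac{9n^2\,n!}{n^n}\le\frac\delta4.
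\]
The proof of Theorem~\ref{thm:two} has room for both losses: $\varepsilon_\delta$ exceeds the right-hand side of \eqref{eq:point} by at least $D_\ast/n$, and Theorem~\ref{thm:one} at level $\delta/2$ fails with probability at most $\delta/4$.

\emph{Several minimizers.} Let $\cW=B(0,2)\subset\R^2$, let $z$ be a uniform random sign, and take $f((x,y);z,z')=x^2/2+zxy$. Then $F=x^2/2$ satisfies the PL condition with $\mu=1$. With $\ws=0$, Assumptions~\ref{as:one} and~\ref{as:two} hold with $\gamma=3$, $\sigma=0$ and $D_\ast=1$. Let $\bar z$ be the sample mean and $\bw=(-\bar z,1)$. Then $\|G(\bw)\|\ge|\bar z|$ and $\|\nabla F_S(\bw)\|=\bar z^2$. For fixed $\delta$, the conclusion of Theorem~\ref{thm:three} would give $|\bar z|\le\bar z^2+\mathcal{O}(1/n)$. By the central limit theorem, the probability of this event tends to zero. The second inequality in Assumption~\ref{as:three} therefore cannot be omitted.

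\end{document}
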